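# How deep can a noisy Hankel model be? The threshold $N^{3/4}$ and how to pass it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Willems' fundamental lemma turns one recorded trajectory into a simulator. We ask how deep its Hankel matrices can be if the outputs are noisy and the simulator must reproduce its own experiment. We consider a stable single-input single-output plant with white Gaussian output noise and an open-loop input of bounded power. The depth $L$, the record length $N$ and the condition number $\kappa$ of the input Hankel matrix must satisfy $L\ge\log^2N$ and $L\log(N\kappa)\le N^{1-\varepsilon}$. Under these assumptions the model is stable and self-consistent, with probability tending to one, whenever $L=o(N^{3/4})$. This is sharp for every nonzero plant: from depths of order $N^{3/4}$ onward, a persistently exciting pulse train makes the rollout diverge with probability bounded away from zero. Adding $O(\log N)$ rows to the input block alone restores self-consistency throughout the stated, almost linear, range of depths.

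## 1 Introduction

We study the simulator built from the Hankel matrices $H_L(u)$ and $H_L(y)$ of one experiment on the system

$$
x_{t+1}=Ax_t+Bu_t,\qquad \hat y_t=Cx_t,\qquad y_t=\hat y_t+\omega_t,\qquad t=0,\dots,N. \tag{1}
$$

Here $x_t\in\mathbb R^n$, the input and output are scalar, $A$ is stable, and $\omega$ is white Gaussian noise.

Lawrence, Loewen, Wang, Forbes and Gopaluni (2024) proposed a *self-consistency* test: replay the recorded input through the simulator and compare the result with $\hat y$. They observed that depth greatly improves the outcome. They also warned that depth cannot grow without limit, and they left other probing signals to future work. This raises the question of how much depth a record of length $N$ can support when the input need not be white.

We answer it for open-loop inputs of bounded power, provided $L\ge\log^2N$ and $L\log(N\kappa)\le N^{1-\varepsilon}$. The number $\kappa$ is the ratio of the extreme *nonzero* singular values of the input Hankel matrix. Thus persistency of excitation is not required, and conditioning enters only through its logarithm.

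1. If $L=o(N^{3/4})$, the model is stable with high probability. Its mean squared rollout error, relative to the noise variance, is $(d+o_P(L))/N$, where $d$ is the rank of the input Hankel matrix.
2. At $L\asymp N^{3/4}$, the denominator of the model is asymptotically an explicit Gaussian polynomial. For every nonzero plant, some input with $\kappa=O(\sqrt L)$ then makes the rollout diverge with probability bounded away from zero.
3. The obstruction comes from giving both blocks the same depth. With $O(\log N)$ extra input rows, the first conclusion holds without the restriction $L=o(N^{3/4})$.

The closest work is Lawrence et al. (2024). Their theorem bounds singular values for Gaussian data at fixed depth, and does not bound the error of a recursive rollout. Coulson et al. (2023) measure excitation by the smallest singular value of the input Hankel matrix. That value diverges in our example at depth $N^{3/4}$, so its growth does not guarantee self-consistency. Söderström and Stoica (1981) showed that least-squares models of a stable plant can be unstable under colored inputs, at fixed order and with infinite data. The instability found here is a finite-sample effect of large depth. Section 4 discusses further work.

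## 2 Background

**Notation.** We identify a polynomial $p(z)=\sum_{j=0}^Lp_jz^j$ with its coefficient vector, and $z$ acts on signals as the unit delay. The norms $\|p\|$ and $\|p\|_1$ refer to coefficients, while $\|p\|_\infty=\max_{|z|\le1}|p(z)|$. We write $\mathcal P=\operatorname{span}(z,\dots,z^L)$ and $\langle x,x'\rangle=x^\top x'$, also for complex vectors.

The plant is fixed. Its impulse response is $g_k=CA^{k-1}B$, and we fix $\rho\in(0,1)$ with $\|A^k\|\lesssim\rho^k$. After rescaling the output, the $\omega_t$ are independent standard normal variables, with distribution function $\Phi$. Limits are taken as $N\to\infty$. The input, initial state and depths may depend on $N$, but implied constants do not.

**The Hankel simulator.** Let the output block have depth $L$ and the input block depth $K=L+h$, where $0\le h\le L$. The usual model has $h=0$ (Willems et al., 2005; Markovsky and Rapisarda, 2008). Put

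$$
\mathcal T=\{K,\dots,N\},\qquad M=N-K+1,\qquad u^{(j)}=(u_{t-j})_{t\in\mathcal T},
$$

and use the same superscript for other signals. The rows of $H_K(u)$ are $u^{(K)},\dots,u^{(1)}$. Let $H$ consist of these rows together with $y^{(L)},\dots,y^{(1)}$.

Given a window of past inputs and outputs, the simulator applies $H^+$ to it to obtain a vector $\alpha$, and predicts $\langle y^{(0)},\alpha\rangle$. Its coefficients are therefore $(H^\top)^+y^{(0)}$. In other words, it uses polynomials

$$
a(z)=1+\sum_{j=1}^La_jz^j,\qquad b(z)=\sum_{j=1}^Kb_jz^j
$$

that minimize the norm of the residual $r=(ay-bu)|_{\mathcal T}$. This equivalence is well known; see, for example, Mattsson et al. (2024).

The rollout starts from the measured window and replays the input:

$$
\tilde y_t=y_t\quad(t<K),\qquad (a\tilde y)_t=(bu)_t\quad(t\in\mathcal T),\qquad
\mathrm{MSE}=\frac1M\sum_{t\in\mathcal T}(\tilde y_t-\hat y_t)^2 .
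$$

The model is *stable* if $a$ has no zero in the closed unit disc. It is *self-consistent* if $\mathrm{MSE}\to0$ in probability.

**Admissible experiments.** Let $V\subset\mathbb R^M$ be the row space of $H_K(u)$. Write $d=\dim V$, let $\Pi$ be the orthogonal projection onto $V$, and put $P=I-\Pi$. Set $\kappa=\|H_K(u)\|\,\|H_K(u)^+\|$, with $\kappa=1$ if $d=0$. Define the signal level $m\ge0$ by

$$
m^2N=\|x_0\|^2+\sum_{t=0}^Nu_t^2 .
$$

Fix $\varepsilon>0$. A sequence of experiments is *admissible* if $u$ and $x_0$ are deterministic and, for large $N$,

$$
m\le2,\qquad L\ge\log^2N,\qquad L\log(N\kappa)\le N^{1-\varepsilon}. \tag{2}
$$

Random inputs independent of $\omega$ are covered by conditioning. An impulse and a constant both have $\kappa=1$. White Gaussian probing has $\kappa\to1$ in probability when $L\le N^{1-\varepsilon}$, by the proof of Lemma 7.

**Tools for analysis.** Following Erdős, Knowles and Yau (2013), write $X\prec Y$, or $X=O_\prec(Y)$, if for all $\delta,D>0$ we have $\Pr(|X|>N^\delta Y)\le N^{-D}$ for large $N$. Our bounds are uniform in deterministic parameters, so they survive maxima over $N^{O(1)}$ indices. By passing to a fine grid, they also survive suprema of trigonometric polynomials of degree $O(N)$. We use three standard facts.

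- **(G1)** If $X$ is a scalar or vector polynomial of bounded degree in $\omega$, its $L^q$ norms are comparable for each fixed $q$. For deterministic $Y$, the bound $\|X\|\prec Y$ is equivalent to $\|X\|_{L^2}\le N^{o(1)}Y$ (Janson, 1997, Chapters 5–6). Also $\operatorname{Var}(\omega^\top Q\omega)\le2\|Q\|_F^2$.
- **(G2)** The Gaussian Poincaré inequality states that $\operatorname{Var}X\le\mathbb E\|\nabla X\|^2$ (Boucheron et al., 2013, Theorem 3.20). For a scalar polynomial of bounded degree and deterministic $Y$, it follows that $\|\nabla X\|\prec Y$ implies $X-\mathbb EX\prec Y$.
- **(G3)** A matrix $X$ of size $N^{O(1)}$ that is linear in $\omega$ satisfies $\|X\|^2\prec\max(\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|)$ (Tropp, 2012, Theorem 1.5).

## 3 Main results

The results are governed by the number

$$
\lambda=m\rho^h\,\frac{L^2}{N^{3/2}} .
$$

We first treat $\lambda\to0$, then describe the model when $\lambda$ is bounded, and finally show that it can fail there. Full proofs follow the conclusion.

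### 3.1 Self-consistency for general probing signals

**Theorem 1.** *For admissible experiments with $\lambda\to0$, we have $\|a-1\|_\infty\to0$ in probability. Hence the model is stable with probability tending to one. Moreover,*

$$
\big\|(\tilde y-\hat y)|_{\mathcal T}-\Pi\omega^{(0)}\big\|=o_P(\sqrt L),\qquad \mathrm{MSE}=\frac{d+o_P(L)}{N}.
$$

*Among admissible experiments, $\lambda\to0$ holds in each of these cases:*

1. *$h=0$ and $L=o(N^{3/4})$;*
2. *$h\ge\log N/(2\log(1/\rho))$, with no further restriction on $L$.*

So each independent input row costs one unit of noise energy, and the $L$ noisy output rows cost only $o(L)$ in total. If $\rho$ is unknown, $h=\lfloor\log^2N\rfloor$ works for every fixed stable plant.

The difficulty is the choice of norm. A coefficient error of the usual size $\sqrt{L/N}$ gives only $\|a-1\|_\infty\lesssim L/\sqrt N$, which says nothing beyond depth $\sqrt N$. We instead invert the normal equations in the supremum norm. Two facts make this possible. The condition number limits how much of $V$ can lie in a narrow frequency band. Also, the terms that couple different bands are controlled by odd functions of the noise, which have mean zero and can be bounded through their gradients.

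### 3.2 The model at the critical depth

Define a deterministic linear map $Y:\mathcal P\to\mathbb R^M$, a polynomial $\gamma\in\mathcal P$ and a vector $\bar v$ by

$$
Yz^j=P\hat y^{(j)},\qquad
\gamma_j=\frac1M\sum_{t,\,t-j\in\mathcal T}\Pi_{t-j,t},\qquad
\bar v=Y\Big(I+\frac{Y^\top Y}M\Big)^{-1}\gamma . \tag{3}
$$

**Theorem 2.** *For admissible experiments with $\lambda=O(1)$,*

$$
\sup_{|z|\le1}\Big|a(z)-1+\frac1M\sum_{j=1}^L\langle\bar v,\omega^{(j)}\rangle z^j\Big|\longrightarrow0\quad\text{in probability.}
$$

The formula explains the exponent $3/4$. Projecting out the input rows correlates the noise, which biases the coefficients of $a$ by $\gamma_j=O(L/N)$. When $h=0$, the oldest outputs in the window depend on inputs outside it. The bias in their coefficients therefore leaves a deterministic signal $\bar v$, of norm $O(L/\sqrt N)$, in the residual. Least squares tries to cancel this signal using the noise in all $L$ output rows. If $\bar v$ is concentrated near one frequency, the corrections add coherently, to a total of order $L\|\bar v\|/N$. This can be as large as $L^2/N^{3/2}$.

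### 3.3 Too much depth destroys self-consistency

Suppose the transfer function is nonzero, and let $\ell$ be the first index with $g_\ell\ne0$. Consider a pulse train whose gaps alternate between $L$ and $L+\ell$, with a small offset:

$$
u_t=\beta\Big(\sqrt L\;\mathbb 1\{t\equiv0\text{ or }L \pmod{2L+\ell}\}-\frac1{1+\sqrt L}\Big),\qquad x_0=0. \tag{4}
$$

**Theorem 3.** *Let $h=0$ and $\tau N^{3/4}\le L\le N^{1-2\varepsilon}$ for a fixed $\tau>0$. Take $\beta=\beta_0N^{3/2}/L^2$ with $\beta_0>0$ fixed and sufficiently small. Then (4) is admissible, is persistently exciting of order $2L$, and has $\kappa\lesssim\sqrt L$. Nevertheless,*

$$
\liminf_{N\to\infty}\ \Pr\Big(a\text{ has a zero in }(0,1)\ \text{ and }\ \mathrm{MSE}\ge e^{\sqrt{N/L}}\Big)>0 .
$$

*If $L/N^{3/4}\to\infty$, every fixed $\beta_0>0$ is allowed. The lower limit is then at least $\Phi\big(-2(\ell+2)/(\beta_0|g_\ell|)\big)$, which approaches $1/2$ for large $\beta_0$.*

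Theorem 1, together with Theorem 3 applied along a subsequence, gives the exact threshold.

**Corollary 4.** *Fix a stable plant with nonzero transfer function. Let $h=0$ and $\log^2N\le L\le N^{1-2\varepsilon}$. The model is self-consistent for every sequence of deterministic experiments with $m\le2$ and $\kappa\le N$ if and only if $L=o(N^{3/4})$.*

## 4 More related work

Autoregressions of growing order were analyzed by Berk (1974) and, with inputs, by Ljung and Wahlberg (1992). A recent refinement (arXiv:2612.44537) obtains the coefficient rate $\sqrt{L/N}$ when $L^2\log L=o(N)$. These works allow more general noise than we do, but their depths stay below $\sqrt N$. Ziemann et al. (2023) survey finite-sample coefficient bounds under white excitation. Regalia and Stoica (1995) give conditions on the input for stability in the infinite-data limit.

The bias $\gamma$ is of the kind found by Nickell (1981) in dynamic panels. Mikusheva and Sølvsten (2025) express a related many-regressor bias through off-diagonal traces of a projection matrix, as in (3). The new point here is its amplification into instability. The operator-norm bound in Lemma 7 is known (compare Krahmer et al., 2014). Our proof of that lemma moves the Gershgorin argument of Lawrence et al. to the Fourier basis, where it also controls the supremum norm. The idea of seeking an input whose prediction residual concentrates at one frequency was suggested by the Steklov problem for orthogonal polynomials (Aptekarev et al., 2016).

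## 5 A worked example

For the unit delay, the transition can be computed exactly.

**Proposition 5.** *Let $\hat y_t=u_{t-1}$, $h=0$ and $L=\lfloor\tau N^{3/4}\rfloor$. Use (4) with $\beta=\ell=1$. Then $\sigma_{\min}(H_L(u))\gtrsim N^{1/8}$, and uniformly on the closed unit disc,*

$$
a(z)=1-\frac{2\tau^2}{19}\,\xi\cdot\frac1L\sum_{j=1}^Lz^j+o_P(1),\qquad \xi=\frac1{\sqrt M}\sum_{t\in\mathcal T}\omega_t\sim\mathcal N(0,1).
$$

*The probability that the model is not stable converges to $\Phi(-19/(2\tau^2))$.*

This plant has one step of memory and belongs to the model class. The input satisfies the hypothesis of Willems' lemma. Even so, the sample mean of the measurement noise asymptotically decides whether the model is stable.

## 6 Conclusion

Within the class (2), the usual Hankel simulator is guaranteed to reproduce its experiment at depths $o(N^{3/4})$, and this guarantee cannot be extended. A logarithmic number of extra input rows extends it to almost linear depth.

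The threshold is a worst case over inputs, and particular inputs may tolerate more depth. The results are asymptotic, and we report no numerical experiments. Feedback data, non-Gaussian noise, several outputs and inputs that violate (2) are not covered.

## Proofs of Theorems 1 and 2

Put $\eta=\sqrt{L/M}$ and $\mu=\eta\sqrt{\log(N\kappa)}$. By (2), $M\sim N$ and $\eta\le\mu\lesssim N^{-\varepsilon/2}$. Let $e_\theta=(e^{it\theta})_{t\in\mathcal T}$. Integrals are taken with respect to $d\theta/2\pi$.

Let $T_p$ filter a signal by $p$ and restrict the result to $\mathcal T$. Let $\Omega$ have columns $\omega^{(0)},\dots,\omega^{(L)}$, so that $\Omega p=T_p\omega$. Write $|x|_*=\sup_\theta|\langle e_\theta,x\rangle|$. Parseval's identity gives

$$
\|T_p\|\le\|p\|_\infty,\qquad \|T_p^\top x\|\le|x|_*\|p\|,\qquad \|\Omega^\top x\|\le|x|_*\|\omega\| . \tag{5}
$$

Also $\|T_p\|_F=\sqrt M\|p\|$, and $\mathbb E\|\Omega^\top q\|^2=L+1$ for a deterministic unit vector $q$. Define

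$$
\Lambda=\frac{\Omega^\top\Omega}M-I,\qquad \Gamma=\frac{\Omega^\top\Pi\Omega}M,\qquad \Delta=\Lambda-\Gamma=\frac{\Omega^\top P\Omega}M-I .
$$

**Lemma 6.** *On every arc $\Theta$ of length $2\pi/L$, we have $\int_\Theta\|\Pi e_\theta\|^2\lesssim\log(N\kappa)$. Moreover, $\|\Gamma\|\prec\mu^2$.*

*Proof.* Write $H_u=H_K(u)$ and $U(\theta)=\sum_{s=0}^{N-1}u_se^{is\theta}$. Then

$$
\langle u^{(j)},e_\theta\rangle=e^{ij\theta}U(\theta)-\sum_{s=0}^{K-j-1}u_se^{i(s+j)\theta}-\sum_{s=N-j+1}^{N-1}u_se^{i(s+j)\theta}.
$$

Thus $H_ue_\theta=U(\theta)f_0(\theta)+f_1(\theta)+e^{iN\theta}f_2(\theta)$, where each $f_i$ is a vector trigonometric polynomial of degree at most $K\le2L$.

Replace each $f_i$ by the first $k$ terms of its Taylor series at the center of $\Theta$. Since $|u_s|\le\|H_u\|$ for $s<N$, the total error on $\Theta$ is at most $N^3\|H_u\|(2\pi)^k/k!$. Now apply $H_u^+$ and use $\Pi=H_u^+H_u$. For some $k\lesssim\log(N\kappa)$, every $\Pi e_\theta$ with $\theta\in\Theta$ is within distance $1$ of a fixed subspace of the complexification of $V$, of dimension at most $3k$.

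Let $\Pi'$ project onto that subspace. Then $\|\Pi e_\theta\|^2\le\|\Pi'e_\theta\|^2+1$ on $\Theta$. The integral of $\|\Pi'e_\theta\|^2$ over the whole circle is $\operatorname{rank}\Pi'\le3k$. This proves the first claim.

Divide the circle into $L$ such arcs. Bound $\max_\Theta|p|^2$ by the average of $|p|^2$ on $\Theta$ plus its variation there. Since $\|p'\|\le L\|p\|$, summing gives $\sum_\Theta\max_\Theta|p|^2\lesssim L\|p\|^2$. Hence

$$
\mathbb E\|\Pi\Omega p\|^2=\int|p(e^{-i\theta})|^2\|\Pi e_\theta\|^2\lesssim M\mu^2\|p\|^2 .
$$

Also $\mathbb E\,\Pi\Omega\Omega^\top\Pi=(L+1)\Pi$. Apply (G3) to $\Pi\Omega$. ∎

**Lemma 7.** *The operator norms of $\Lambda$ with respect to $\|\cdot\|$ and to $\|\cdot\|_\infty$ are both $O_\prec(\eta)$.*

*Proof.* Represent polynomials by their values at the $(L+1)$-th roots of unity. The entry of $\Lambda$ indexed by the roots $\zeta,\zeta'$ is the centered version of $\omega^\top Q\omega/(M(L+1))$, where

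$$
Q_{ss'}=\sum_{t\in\mathcal T:\ 0\le t-s,\ t-s'\le L}\zeta^{t-s}\zeta'^{-(t-s')} .
$$

Only $O(NL)$ of these entries are nonzero. Each is a geometric sum of modulus $O(L/(1+k))$, where $k$ is the cyclic distance between the indices of the two roots. By (G1), the entry of $\Lambda$ is $O_\prec(\eta/(1+k))$. All absolute row and column sums are therefore $O_\prec(\eta)$.

This bounds the Euclidean operator norm, and also the operator norm for the maximum over the roots. That maximum controls $\|p\|_\infty$ up to the Lebesgue constant $O(\log L)$. ∎

Let $J$ delete the constant coefficient. Since $\|\Delta\|\prec\mu$, the inverse

$$
R=(I+J\Delta)^{-1}=\sum_{i\ge0}(-J\Delta)^i
$$

exists outside an event of superpolynomially small probability, and $\|R-I\|\prec\mu$. The next lemma is the main step.

**Lemma 8.** *For deterministic $p$ and $q$ with $\|p\|_\infty\le1$ and $\|q\|\le1$,*

$$
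\|Rp-p\|_\infty\prec\mu,\qquad \langle q,\Omega(Rp-p)\rangle\prec\mu .
$$

*Proof.* Let $p^{[i]}=(-J\Delta)^ip$. This is an even polynomial function of $\omega$, of degree at most $2i$. We show by induction that, for each fixed $i$,

$$
\text{(a) }\|p^{[i]}\|_\infty\prec\mu^i,\qquad
\text{(b) }\|\nabla p^{[i]}\|\prec\frac{\mu^i}{\sqrt L},\qquad
\text{(c) }\langle q,\Omega p^{[i]}\rangle\prec\mu^i .
$$

In (b) we use the operator norm of the Jacobian with respect to $\omega$. Claim (c) is uniform over deterministic $q$ with $\|q\|\le1$. For $i=0$, (a) and (b) are trivial and (c) follows from (5). Assume the three claims for $i$.

*(a) for $i+1$.* Lemma 7 gives $\|\Lambda p^{[i]}\|_\infty\prec\mu^{i+1}$. Put $D(z)=\sum_{j=0}^Lz^j$ and $\hat\omega(\theta)=\sum_s\omega_se^{-is\theta}$. For $|\zeta|=1$, Fourier inversion gives

$$
(\Gamma p^{[i]})(\zeta)=\frac1M\int D(\zeta e^{-i\theta})\,\hat\omega(\theta)\,\langle\Pi e_\theta,\Omega p^{[i]}\rangle .
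$$

By Minkowski's and Hölder's inequalities, (c) and (G1), the $L^2$ norm of this random variable is at most

$$
N^{o(1)}\frac{\mu^i}{\sqrt M}\int|D(\zeta e^{-i\theta})|\,\|\Pi e_\theta\| .
$$

The maxima of $|D|$ on the $L$ arcs sum to $O(L\log L)$. On each arc, Lemma 6 and Cauchy–Schwarz give $\int_\Theta\|\Pi e_\theta\|\lesssim\sqrt{\log(N\kappa)/L}$. The last display is thus at most $N^{o(1)}\mu^{i+1}$. Now (G1) and a grid in $\zeta$ prove (a).

*(b) for $i+1$.* Differentiate in a unit direction $\dot\omega$, and let $\dot\Omega$ be the matrix formed from $\dot\omega$. Then

$$
\dot p^{[i+1]}=-J\Delta\dot p^{[i]}-\frac1MJ\big(\dot\Omega^\top P\Omega p^{[i]}+\Omega^\top P\dot\Omega p^{[i]}\big).
$$

Apply (c) to the real and imaginary parts of $Pe_\theta/\sqrt M$. This gives $|P\Omega p^{[i]}|_*\prec\sqrt M\mu^i$. Also $\|\Omega\|\prec\sqrt M$ by Lemma 7. By (5) and (a), both terms in the parentheses are $O_\prec(\sqrt M\mu^i)$, simultaneously for all directions. Since $M^{-1/2}\le\mu/\sqrt L$, claim (b) follows.

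*(c) for $i+1$.* The polynomial $\langle q,\Omega p^{[i+1]}\rangle$ is odd in $\omega$, so its mean is zero. Its gradient has norm at most

$$
\|p^{[i+1]}\|_\infty+\|\Omega^\top q\|\,\|\nabla p^{[i+1]}\|\prec\mu^{i+1}.
$$

Now (G2) proves (c), and the induction is complete.

Choose a fixed $i_0$ with $\mu^{i_0}\le N^{-3}$ for large $N$. The tail $\sum_{i\ge i_0}p^{[i]}$ has Euclidean norm $O_\prec(N^{-3})$, so it contributes $O_\prec(N^{-2})$ to both quantities in the lemma. Sum (a) and (c) over $1\le i<i_0$. ∎

In what follows, $1$ denotes the constant polynomial.

**Lemma 9.** *We have $\|R1-1\|\prec\eta$. For deterministic $p\in\mathcal P$ with $\|p\|_1\le1$,*

$$
\langle p,R1\rangle=\langle p,\gamma\rangle+O_P(M^{-1/2})+O_\prec(\mu\eta^2).
$$

*Proof.* Let $\tilde p\in\{1,p\}$. Since $\mathbb E\|\Pi\Omega\tilde p\|^2\le d\le2L$,

$$
\|\Gamma\tilde p\|^2\le\|\Gamma\|\,\|\Pi\Omega\tilde p\|^2/M\prec\mu^2\eta^2 .
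$$

Also $\|\Lambda\tilde p\|\prec\eta$. This proves the first claim. From $R1=1-J\Delta1+J\Delta RJ\Delta1$ we get

$$
\langle p,R1\rangle=-\langle p,\Delta1\rangle+X+O_\prec(\mu\eta^2),\qquad X=\langle J\Lambda p,J\Lambda1\rangle .
$$

The first term has mean $\langle p,\gamma\rangle$ and variance at most $2\|T_p^\top PT_1\|_F^2/M^2\le2/M$.

For $j,k\ge1$, the covariance of $\Lambda_{jk}$ and $\Lambda_{j0}$ vanishes unless $k=2j$, and is then at most $1/M$. Hence $|\mathbb EX|\le1/M$. The gradient of $X$ is the sum of the two vectors

$$
\frac1M\big(T_{\check p}^\top\Omega\tilde p+T_{\tilde p}^\top\Omega\check p\big),\qquad(\check p,\tilde p)=(J\Lambda p,1),\ (J\Lambda1,p).
$$

Here $\|\check p\|\prec\eta$ and $|\Omega\tilde p|_*\prec\sqrt M$. By (5), $\|\nabla X\|\prec\eta/\sqrt M$. So (G2) gives $X=o_P(M^{-1/2})$. ∎

**The contribution of the plant.** For $0\le j\le L$, the vector $\hat y^{(j)}$ differs from $(CA^{K-j}x_{t-K})_{t\in\mathcal T}$ by an element of $V$. Stability gives $\sum_{t\le N}\|x_t\|^2\lesssim m^2N$. Therefore

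$$
\|P\hat y^{(j)}\|\lesssim m\rho^{h+L-j}\sqrt M,\qquad \|Y\|\lesssim m\rho^h\sqrt M . \tag{6}
$$

The same representation shows that $\mathcal E=\operatorname{range}Y$ has dimension at most $n$, and that the range of $Y^\top$ lies in

$$
\mathcal S=\Big\{\sum_{j=1}^L(CA^{L-j}x)z^j:\ x\in\mathbb R^n\Big\}.
$$

Let $\Pi_{\mathcal E}$ and $\Pi_{\mathcal S}$ be the orthogonal projections onto these spaces. Then $\|\Pi_{\mathcal E}\Omega\|$ is both $O_P(\sqrt L)$ and $O_\prec(\sqrt L)$.

The sequences $(CA^kx)_{k\ge0}$ form a finite-dimensional subspace of $\ell^1$, and each is determined by its first $n$ terms. Thus $\|p\|_1\lesssim\|p\|$ on $\mathcal S$, and Lemmas 8 and 9 apply, up to constants, to an orthonormal basis of $\mathcal S$.

Each $M\gamma_j$ is the trace of $\Pi$ times a contraction, so $|\gamma_j|\le d/M\le2\eta^2$. It follows that

$$
\bar c=\Big(I+\frac{Y^\top Y}M\Big)^{-1}\Pi_{\mathcal S}\gamma
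\qquad\text{satisfies}\qquad\|\bar c\|\lesssim\eta^2,\quad Y\bar c=\bar v .
$$

**The normal equations.** Put $c=\Pi_{\mathcal S}(a-1)$ and $v=Yc=Y(a-1)$. Minimizing over $b$ gives $r=P\Omega a+v+P\hat y^{(0)}$. By (6) and $L\ge\log^2N$, the last term is smaller than every power of $N$. It adds only terms of that size below, and we omit it. The normal equations for $a$ read $J\Omega^\top r+Y^\top r=0$, or equivalently

$$
a=R(1-w-s),\qquad w=\frac{J\Omega^\top v}M,\qquad s=\frac{Y^\top r}M\in\mathcal S . \tag{7}
$$

Let $\Xi=\|\Pi_{\mathcal E}\Omega a\|/\sqrt M$. Since $\mathcal E\perp V$, we have $\Pi_{\mathcal E}r=\Pi_{\mathcal E}\Omega a+v$. So (6) gives

$$
\|w\|\prec\eta\|c\|,\qquad \Big\|s-\frac{Y^\top Y}Mc\Big\|\lesssim\Xi,\qquad \|s\|\lesssim\|c\|+\Xi .
$$

Apply $\Pi_{\mathcal E}\Omega$ to (7). Lemma 8 gives $\|\Pi_{\mathcal E}\Omega R1\|=O_P(1)$, so

$$
\Xi\le O_P(M^{-1/2})+O_\prec\big(\eta(\|c\|+\Xi)\big).
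$$

Because $\eta$ is polynomially small, the last $\Xi$ can be absorbed on the left. Next apply $\Pi_{\mathcal S}$ to (7). Lemma 9 and $\|R-I\|\prec\mu$ give

$$
\Big(I+\frac{Y^\top Y}M\Big)c=\Pi_{\mathcal S}\gamma+O_P(M^{-1/2})+O_\prec(\mu\eta^2+\mu\|c\|).
$$

The inverse of the matrix on the left is a contraction. Absorbing once more, we obtain

$$
\|c-\bar c\|=O_P(M^{-1/2})+o_P(\eta^2),\qquad \|c\|+\|s\|+\|w\|=O_P(M^{-1/2}+\eta^2). \tag{8}
$$

**Proof of Theorem 2.** Let $\bar w=J\Omega^\top\bar v/M$. For every $p\in\mathcal P$, (6) gives

$$
\frac{\sqrt L}{M}\|J\Omega^\top Yp\|\le O_P(1)\,m\rho^h\eta^2\sqrt M\,\|p\|,
$$

with the same random factor for all $p$. Since $m\rho^h\eta^4\sqrt M\sim\lambda=O(1)$, taking $p=\bar c$ and $p=c-\bar c$ yields

$$
\sqrt L\|\bar w\|=O_P(\lambda),\qquad \sqrt L\|w-\bar w\|=o_P(1). \tag{9}
$$

On $\mathcal P$ we have $\|\cdot\|_\infty\le\sqrt L\|\cdot\|$, so $\|Rw-\bar w\|_\infty=o_P(1)$. Lemma 8 gives $\|R1-1\|_\infty\prec\mu$ and $\|Rs\|_\infty\prec\|s\|$. By (7) and (8), $\|a-1+\bar w\|_\infty=o_P(1)$, which is the theorem. ∎

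We record one more consequence of (7) and Lemma 8. For deterministic unit vectors $q$,

$$
\langle q,\Omega a\rangle\prec1+\sqrt L\|w\|+\|s\| . \tag{10}
$$

The right side does not depend on $q$, and it is $O_P(1)$ when $\lambda=O(1)$.

**Proof of Theorem 1.** If $\lambda\to0$, Theorem 2 and (9) give $\|a-1\|_\infty=o_P(1)$. Let $\mathbf A$ be the lower triangular matrix of convolution by $a$ on $\mathcal T$. Then $\|\mathbf A^{-1}-I\|=o_P(1)$.

The signal $y-\tilde y$ vanishes before time $K$, so $(y-\tilde y)|_{\mathcal T}=\mathbf A^{-1}r$. Substituting $r=\Omega a-\Pi\Omega a+v$ gives

$$
(\tilde y-\hat y)|_{\mathcal T}=\mathbf A^{-1}\Big(\Pi\omega^{(0)}+\Pi\Omega(a-1)-v-(\Omega a-\mathbf A\omega^{(0)})\Big).
$$

Each of the last three terms has norm $o_P(\sqrt L)$:

- By Lemma 9, (7) and (8), $\|a-1\|=O_\prec(\eta)+O_P(\eta)$. Lemma 6 gives $\|\Pi\Omega\|\prec\mu\sqrt M$. So $\|\Pi\Omega(a-1)\|=o_P(\sqrt L)$.
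- By (6) and (8), $\|v\|=O_P(1+L/\sqrt M)$.
- The vector $\Omega a-\mathbf A\omega^{(0)}$ is obtained by filtering $(\omega_t)_{t<K}$ by $a-1$ and restricting to $\mathcal T$. Its norm is at most $\|a-1\|_\infty O_P(\sqrt L)$.

Finally, $\|\Pi\omega^{(0)}\|^2$ is chi-squared with $d\le2L$ degrees of freedom, so it equals $d+O_P(\sqrt L)$. This proves both error formulas. Case 1 is immediate, and in case 2 we have $\lambda\le2(L/N)^2\to0$. ∎

## Proofs of Theorem 3 and Proposition 5

Here $K=L\gtrsim N^{3/4}$, so $L^{-1/2}\lesssim\eta^2$. We may assume $\beta\le1$. Extend (4) periodically to negative times, and let $\mathbf 1\in\mathbb R^M$ be the vector of ones.

**Step 1: the input space.** Place $t\in\mathcal T$ in class $j\in\{1,\dots,L\}$ if the latest pulse strictly before $t$ occurred at $t-j$. Place the remaining times, $\ell$ per period, in class $*$. Let $\chi_j,\chi_*$ be the indicators of the classes. Their sizes are

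$$
n_j=\eta^{-2}(1+O(\eta^2)),\qquad n_*=\tfrac\ell2\eta^{-2}(1+O(\eta^2)).
$$

Put $c_0=1/(1+\sqrt L)$. All gaps are at least $L$, so

$$
u^{(j)}=\beta(\sqrt L\chi_j-c_0\mathbf 1),\qquad1\le j\le L .
$$

For $p\in\mathcal P$, the vector $T_pu/\beta$ equals $\sqrt Lp_j-c_0p(1)$ on class $j$ and $-c_0p(1)$ on class $*$. We have $|c_0p(1)|\le\|p\|$ and

$$
L\|p\|^2\le2\sum_j\big(\sqrt Lp_j-c_0p(1)\big)^2+2L\big(c_0p(1)\big)^2 .
$$

Together these give

$$
\beta^2\frac ML\|p\|^2\lesssim\|T_pu\|^2\lesssim\beta^2M\|p\|^2 .
$$

So $d=L$ and $\kappa\lesssim\sqrt L$, and the singular value bound in Proposition 5 holds. Also $m\le2\beta$. Hence the experiment is admissible and $\lambda=O(1)$.

At a $(2L+\ell)$-th root of unity $\zeta\ne1$, the Fourier coefficient of $u$ is proportional to $1+\zeta^L$. Thus a coefficient can vanish only where $\zeta^\ell=1$. At least $2L$ coefficients are nonzero, so $u$ is persistently exciting of order $2L$.

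The space $V$ is a hyperplane in $W=\operatorname{span}(\chi_1,\dots,\chi_L,\chi_*)$, with normal vector

$$
f=\eta^{-2}\Big(\sum_{j=1}^L\frac{\chi_j}{n_j}+\sqrt L\,\frac{\chi_*}{n_*}\Big),\qquad\|f\|^2\sim\Big(1+\frac2\ell\Big)M .
$$

Indeed, $\langle u^{(j)},f\rangle=\beta\eta^{-2}(\sqrt L-c_0(L+\sqrt L))=0$. Therefore $\Pi=\Pi_W-ff^\top/\|f\|^2$, where $\Pi_W$ averages over each class.

Successive times in a numbered class are alternately $L$ and $L+\ell$ apart. Each such class contributes $\frac12+O(\eta^2)$ to $M\gamma_L$, and nothing to the other $M\gamma_j$. The class $*$ and the vector $f$ each contribute at most $1$ in modulus. Hence

$$
\gamma_L\sim\eta^2/2,\qquad|\gamma_j|\le2/M\quad(j<L). \tag{11}
$$

**Step 2: the vector $\bar v$.** Call a vector *small* if the sum of its absolute values over any $L+1$ consecutive times is $O(\eta^2L)$. This includes:

- vectors with entries $O(\eta^2)$;
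- vectors of norm $O(1)$;
- vectors with entries $O(\sqrt L)$ supported on a bounded number of classes.

In particular, $f-\mathbf 1$ is small.

For $k\ge1$, write $u^{(L+k)}=\beta(\sqrt LS_k-c_0\mathbf 1)$, where $S_k$ indicates the times that lie $L+k$ steps after a pulse. These times lie in at most two classes. So $(I-\Pi_W)u^{(L+k)}/\beta$ is small, uniformly in $k$.

The coefficient $\langle u^{(L+k)},f\rangle/(\beta\|f\|^2)$ is uniformly bounded, by Cauchy–Schwarz. For fixed $k$, the support of $S_k$ has $\sim\eta^{-2}$ points. Asymptotically half of them lie in class $*$ if $k\le\ell$, and none do if $k>\ell$. On that class $f\sim2\sqrt L/\ell$, and elsewhere $f=O(1)$. Also $c_0\langle\mathbf 1,f\rangle=o(M)$. The coefficient therefore tends to $\mathbb 1\{k\le\ell\}/(\ell+2)$.

Starting from rest instead of the periodic steady state changes $Yz^j$ by a vector of norm $O(\beta\rho^{L-j})$. Apart from this, $Yz^j=\sum_{k\ge1}g_{L-j+k}Pu^{(L+k)}$. By dominated convergence,

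$$
Yz^j=\beta\big(\phi_j\mathbf 1+\rho^{L-j}\cdot\text{small}\big),\qquad|\phi_j|\lesssim\rho^{L-j},\qquad\phi_L\to\frac{g_\ell}{\ell+2}, \tag{12}
$$

uniformly in $j$. By (11) and $\|Y^\top Y\|/M\lesssim\beta^2$, we have $\bar c=\frac{\eta^2}2\big(\Pi_{\mathcal S}z^L+O(\beta^2)+o(1)\big)$. Since $Y\Pi_{\mathcal S}=Y$, it follows that

$$
\bar v=\beta\eta^2(\nu\mathbf 1+\text{small}),\qquad\nu=\frac{g_\ell}{2(\ell+2)}+O(\beta^2)+o(1). \tag{13}
$$

In Theorem 3, $\beta\le\beta_0/\tau^2$, so $|\nu|$ is bounded away from zero if $\beta_0$ is small. If $L/N^{3/4}\to\infty$, then $\beta\to0$ and $\nu\to g_\ell/(2(\ell+2))$ for every $\beta_0$.

**Step 3: the model polynomial.** For $|\zeta|=1$ and a deterministic small vector $x$, each $\omega_t$ has coefficient $O(\eta^2L)$ in $\sum_j\langle x,\omega^{(j)}\rangle\zeta^j$. So the small part of (13) contributes $O_\prec(\beta\eta^4L/\sqrt M)=O_\prec(\eta^2)$ to the polynomial in Theorem 2.

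For the constant part, $\langle\mathbf 1,\omega^{(j)}\rangle=\sqrt M\xi+O_\prec(\sqrt L)$, where $\xi=M^{-1/2}\sum_{t\in\mathcal T}\omega_t$. Therefore, uniformly on the closed disc,

$$
a(z)=1-\psi\xi F_L(z)+o_P(1),\qquad F_L(z)=\frac1L\sum_{j=1}^Lz^j,\qquad\psi=\frac{\nu\beta L^2}{M^{3/2}} . \tag{14}
$$

In Theorem 3, $\psi\sim\nu\beta_0$.

For real $x>0$, $F_L(e^{-x/L})\to(1-e^{-x})/x$, and this limit decreases from $1$ to $0$. Fix $\delta>0$ and work on the event $1+\delta\le\psi\xi\le1/\delta$. Outside a set of probability $o(1)$, the intermediate value theorem gives a zero $z_0=e^{-x/L}$ of $a$. Here $x$ lies in a compact subset of $(0,\infty)$ that depends only on $\delta$.

**Step 4: the rollout diverges.** We must show that the residual excites this mode. Let $q_x=(e^{-x(t-L)/L})_{t\in\mathcal T}$. Uniformly for $x$ in the compact set,

$$
\|q_x\|\lesssim\sqrt L,\qquad\langle q_x,\mathbf 1\rangle\asymp L,\qquad\langle q_x,\text{small}\rangle=O(\eta^2L).
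$$

Write

$$
\langle q_x,r\rangle=\langle q_x,\bar v\rangle+\langle q_x,Y(c-\bar c)\rangle+\langle Pq_x,\Omega a\rangle .
$$

By (13), the first term has modulus of order $\beta\eta^2L\asymp\sqrt M$. By (12), the second is $O(\beta L\|c-\bar c\|)$. This is $o_P(\sqrt M)$ by (8), because $M^{-1/2}=o(\eta^2)$. By (10) and a grid in $x$, the third is $O_P(N^{\varepsilon/2}\sqrt L)=o_P(\sqrt M)$, uniformly in $x$. So at the random zero $z_0$ we have $|\langle q_x,r\rangle|\ge1$, outside a set of probability $o(1)$.

Extend $y-\tilde y$ by zero outside $\mathcal T$. Its convolution with $a$ equals $r$ on $\mathcal T$. The generating function of this convolution vanishes at $z_0$, so

$$
0=\langle q_x,r\rangle+\sum_{t=N+1}^{N+L}z_0^{\,t-L}\big(a(y-\tilde y)\big)_t .
$$

Consequently,

$$
\max_{t\in\mathcal T}|y_t-\tilde y_t|\ge\frac{e^{xM/L}}{L\|a\|_1}.
$$

Here $\|a\|_1=O_P(\sqrt L)$, $\max_t|\omega_t|\prec1$ and $N/L\ge N^{2\varepsilon}$. Hence $\mathrm{MSE}\ge e^{\sqrt{N/L}}$ on our event, outside a set of probability $o(1)$. Letting $\delta\to0$ shows that the lower limit in Theorem 3 is at least $\liminf\Phi(-1/|\psi|)$. With (13), this proves both assertions of the theorem. ∎

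**Step 5: the unit delay.** Now $\beta=\ell=1$, $\mathcal S=\operatorname{span}(z^L)$ and $\phi_L\to1/3$.

The component of $Pu^{(L+1)}$ along $f$ has squared norm $\sim\frac19\cdot3M$. Its component orthogonal to $W$ has entries $\sim\pm\sqrt L/2$ on class $1$ and vanishes elsewhere, so its squared norm is $\sim M/4$. Thus $\|Yz^L\|^2/M\to7/12$. By (3), (11) and (12),

$$
\nu\to\frac12\cdot\frac13\cdot\frac1{1+7/12}=\frac2{19}.
$$

So (14) is the expansion in Proposition 5. Step 3 gives instability when $\psi\xi>1$, up to an event of probability $o(1)$.

For the converse, every limit point of $F_L(z_L)$ with $|z_L|\le1$ is either $0$ or $F(x)=(1-e^{-x})/x$ with $\operatorname{Re}x\ge0$. We claim that $1-tF(x)\ne0$ for all such $x$ and all real $t<1$.

For $0\le t<1$, this follows from $|F|\le1$. For $t<0$, a zero would have $x\ne0$ and $x+|t|(1-e^{-x})=0$. Taking real parts forces $\operatorname{Re}x=0$ and $e^{-x}=1$. The equation then gives $x=0$, a contradiction.

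By compactness, for large $L$ the function $|1-tF_L|$ is bounded away from zero on the disc, uniformly for $t$ in a compact subset of $(-\infty,1)$. Hence the model is stable when $\psi\xi<1$, up to an event of probability $o(1)$. The probability that it is not stable tends to $\Phi(-19/(2\tau^2))$. ∎
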